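\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ML}{\hat{\mathbb{P}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\XX}{\mathbb{X}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
    \noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{Blind Spots and Hardness \\ of a Unifilar Order Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  D\k{e}bowski bounded the power-law exponent of algorithmic mutual
  information by that of his unifilar order estimator. Both exponents
  are upper limits, and we ask how much of this bound survives at
  every sample length. Consider a stationary ergodic process whose
  expected algorithmic mutual information between adjacent blocks of
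  length $n$ is $n^{\beta+o(1)}$, where $0<\beta<1$. We prove that the
  lower exponent $\alpha$ and the upper exponent $\gamma$ of the
  expected estimator satisfy $\alpha\ge\beta(1-\gamma)/(1-\beta)$. For
  alphabets of at least three symbols, we attain equality for each
  $\gamma\in[\beta,1]$, using processes that emit only two of the
  symbols. In particular, Hilberg's law can hold at all lengths while
  the expected estimator is $n^{o(1)}$ along a subsequence. The same
  tools yield a computational lower bound. For each $\epsilon>0$ and
  each alphabet of at least two symbols, it is NP-hard under
  randomized reductions to tell whether the estimator equals $1$ or
  exceeds $n^{1-\epsilon}$ on a given string of length $n$.
\end{abstract}

\section{Introduction}
\label{secIntro}

Write $K$ for the prefix-free Kolmogorov complexity and
$J(u;w):=K(u)+K(w)-K(u,w)$ for the algorithmic mutual information. We
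say that a stationary process $(X_i)_{i\in\mathbb{Z}}$ obeys Hilberg's
law with exponent $\beta\in(0,1)$ if
\begin{align}
  \label{Hilberg}
  \E J(X_1^n;X_{n+1}^{2n})=n^{\beta+o(1)}.
\end{align}
A law of this kind has been conjectured for natural language since
\cite{Hilberg90}. D\k{e}bowski \cite{Debowski20}, see also
\cite{Debowski21}, connected it with an estimator $\MM(X_1^n)$ of the
number of states of a unifilar hidden Markov source, adapted from
\cite{MerhavGutmanZiv89,ZivMerhav92}. His main bound implies that,
under (\ref{Hilberg}), an ergodic process satisfies
$\E\MM(X_1^n)\ge n^{\beta-o(1)}$ along some sequence of lengths. His
Oracle processes show that the exponent $\beta$ cannot be raised.

Two improvements would be desirable. One would like the bound to hold
at all large lengths, since a corpus has only one. One would also like
to evaluate the estimator efficiently, at least up to a power of $n$.
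We establish three results about these wishes:
\begin{itemize}
\item A weaker bound does hold at all large lengths. Let $\alpha$ and
  $\gamma$ be the lower and the upper limit of
  $\log\E\MM(X_1^n)/\log n$. Theorem~\ref{theoTradeoff} shows that a
  stationary ergodic process with property (\ref{Hilberg}) satisfies
  \begin{align}
    \label{Main}
    \alpha\ge\beta\,\frac{1-\gamma}{1-\beta}.
  \end{align}
  Thus, when the bound $\gamma\ge\beta$ of \cite{Debowski20} is tight,
  the expected estimator is itself $n^{\beta+o(1)}$. Lower exponents
  of mutual information were introduced in \cite{Debowski15}, and
  divergence rates of Markov order estimators were studied in
  \cite{Talata13}. We know of no earlier inequality of form
  (\ref{Main}).
\item Our main construction, Theorem~\ref{theoSharp}, turns
  (\ref{Main}) into an equality for all $\beta\in(0,1)$ and
  $\gamma\in[\beta,1]$. It assumes that the alphabet has at least
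  three symbols, of which the process uses two. Taking $\gamma=1$
  gives $\alpha=0$, so Hilberg's law alone guarantees no power-law
  lower bound valid at all lengths. We mask the oracle bits of an
  Oracle process with inner products of random vectors. That inner
  products look random to devices of small memory is a classical idea
  \cite{ChorGoldreich88,BabaiNisanSzegedy92}. The difficulty here is
  that the estimator consults automata of all sizes, each fitted to
  the sample, and we have to show that none of them pays for its own
  description.
\item The estimator is called intractable in \cite{Debowski20} because
  its definition involves exhaustive search. Theorem~\ref{theoHard}
  shows that even distinguishing $\MM(x_1^n)=1$ from
  $\MM(x_1^n)>n^{1-\epsilon}$ is NP-hard under randomized reductions,
  also over the binary alphabet. Since $1\le\MM(x_1^n)\le n$, the
  exponent of this gap is optimal. The closest results concern
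  automata subject to hard constraints. The smallest automaton
  consistent with labeled examples is hard to approximate
  \cite{PittWarmuth93}, even within $n^{1-\epsilon}$
  \cite{Chalermsook14}, and exact NP-hardness is known for variants
  based on a single sequence \cite{PaulsonGriffin15,Dumitru26}. For
  likelihood criteria, hardness was shown for non-unifilar automata
  over growing alphabets \cite{AbeWarmuth92} and under the noisy
  parity assumption \cite{Kearns94}. We reduce from a rank problem of
  Guruswami, Ren, and Tang \cite{GuruswamiRenTang26}. Our use of
  secret sharing and of a random table is inspired by Hirahara
  \cite{Hirahara22}.
\end{itemize}

For language research, the first two results mean that a small
estimated order of a corpus does not by itself rule out large mutual
information. The estimator has to react eventually, but it may do so
at a much greater length. Inequality (\ref{Main}) says how strongly it
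must then overshoot.

The argument proceeds in order, with all proofs in the main
text. Section~\ref{secEntities} recalls the estimator.
Section~\ref{secComplexity} bounds from below what a $k$-state model
costs, whereas Section~\ref{secOverfitting} bounds from above what it
can gain. Section~\ref{secMI} derives (\ref{Main}),
Section~\ref{secMasked} constructs the extremal processes, and
Section~\ref{secHard} gives the reduction. We write $\log$ for the
binary logarithm and $\ln$ for the natural one. Implicit constants
depend only on the alphabet and on parameters declared as fixed.

\section{Basic entities}
\label{secEntities}

Here we collect the definitions and facts that we take from
\cite{Debowski20}. Fix an alphabet $\XX=\{0,\ldots,q-1\}$ with
$q\ge 2$. A \emph{$k$-state machine} $Q$ has at most $k$ states, an
initial state $y_1$, a transition table $\tau$, and emission
probabilities $\varepsilon$. It defines probabilities
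\begin{align}
  Q(x_1^n):=\prod_{i=1}^n\varepsilon(x_i|y_i),
  \qquad y_{i+1}:=\tau(y_i,x_i).
\end{align}
We write $Q(\cdot|y)$ for the same machine started in state $y$. The
maximum likelihood, the statistical complexity, and the normalized
maximum likelihood are, respectively,
\begin{gather}
  \ML(x_1^n|k):=\max_Q Q(x_1^n),
  \qquad
  \CC(n|k):=\log\sum_{x_1^n\in\XX^n}\ML(x_1^n|k),
  \\
  \PP(x_1^n|k):=2^{-\CC(n|k)}\ML(x_1^n|k),
\end{gather}
where $Q$ ranges over $k$-state machines. With weights
$w_k:=1/(k(k+1))$, the Ryabko mixture and the order estimator are
\begin{align}
  \PP(x_1^n):=\sum_{k\ge 1}w_k\PP(x_1^n|k),
  \quad
  \MM(x_1^n):=\min\{k:\ML(x_1^n|k)\ge w_n\PP(x_1^n)\}.
\end{align}

The maximum likelihood is nondecreasing in $k$ and equals $1$ for
$k\ge n$. Hence $\MM(x_1^n)\le n$ and
$\PP(x_1^n)\le\max_{k\le n}\PP(x_1^n|k)$. Moreover,
\begin{gather}
  \label{Submult}
  \ML(uw|k)\le\ML(u|k)\ML(w|k),
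  \\
  \label{Crude}
  k\le\CC(n|k)\le(kq+1)\log[k(n+1)]\quad\text{for } k\le n.
\end{gather}
The left inequality in (\ref{Crude}) holds because strings of period
$k$ have maximum likelihood $1$. The other two are in
\cite[Section~3]{Debowski20}.

For a stationary ergodic process with entropy rate $h$, let
$\underline{\beta}_J$ and $\overline{\beta}_J$ be the lower and the
upper limit of $\log\max\{1,\E J(X_1^n;X_{n+1}^{2n})\}/\log n$. Define
$\underline{\beta}_\MM$ and $\overline{\beta}_\MM$ in the same way
from $\E\MM(X_1^n)$. All four exponents lie in $[0,1]$. Theorem~5 of
\cite{Debowski20} states that the redundancy of the mixture satisfies
\begin{align}
  \label{Source}
  \Delta(n):=\E[-\log\PP(X_1^n)]-nh\le n^{\overline{\beta}_\MM+o(1)},
\end{align}
which implies $\overline{\beta}_J\le\overline{\beta}_\MM$.

\section{Statistical complexity}
\label{secComplexity}

To show that the estimator is small, we need to know that large models
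are expensive. For fixed $k$, the leading term below is familiar from
\cite{Rissanen86}. We let $k$ grow, so that the transition table
contributes as well. The proof counts distinguishable sources, a
standard method \cite{MerhavFeder95}.

\begin{theorem}
  \label{theoCost}
  Fix $\eta>0$. For all sufficiently large $n$ and all
  $k\le n/\log^4n$,
  \begin{align}
    \CC(n|k)\ge\frac{q-1}{2}\,k\log(nk)-\eta k\log n.
  \end{align}
\end{theorem}
\begin{proof}
  Suppose that a decoder identifies each member of a family $\Omega$
  of $k$-state machines from its first $n$ symbols with probability at
  least $1/2$. Summing the maximum likelihood over the decoding
  regions gives $\CC(n|k)\ge\log|\Omega|-1$. We will construct such a
  family.

  Put $\nu:=\lceil n/(k\log^2n)\rceil\ge\log^2n$. Let
  $\Theta\subset[1/(2q),1/q]$ be an arithmetic progression with step
  $\log n/\sqrt{\nu}$ and at least $\sqrt{\nu}/(2q\log n)$
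  elements. Some states will be called main. A main state emits each
  nonzero symbol with a probability chosen freely from $\Theta$, and
  it emits $0$ with the remaining probability, which is at least
  $1/q$. The symbols emitted at successive visits to a state are
  IID. By the Hoeffding inequality, apart from an event of probability
  at most
  \begin{align}
    2qk\,e^{-(\log n)^2/2}+qk\,e^{-\nu/(2q)}=o(1),
  \end{align}
  the first $\nu$ visits to each main state determine its emission
  probabilities and include every nonzero symbol.

  Fix an integer $D_0\ge\max\{4,8q/\eta\}$. If $k<2D_0$, let all $k$
  states be main and let them be visited cyclically. Then
  $\log|\Omega|=(q-1)k\log|\Theta|$, which suffices.

  Otherwise put $u:=\lfloor\log(k/D_0)\rfloor\ge 1$ and
  $D:=\lfloor k/2^u\rfloor-3<2D_0$. The machine repeats the following
  episode. It emits a uniform string $i\in\{0,1\}^u$ and enters the
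  main state $(i,1)$. If the main state $(i,j)$ emits $0$, the machine
  moves to $(i,j+1)$, or ends the episode when $j=D$. If it emits
  $a\ne 0$, the machine spells out a freely chosen label
  $\omega(i,j,a)\in\{0,1\}^u$ and ends the episode. Emitting $i$ takes
  fewer than $2^u$ states. Spelling takes fewer than $2^{u+1}$ states
  in total, one for each possible remaining suffix. So there are at
  most $(D+3)2^u\le k$ states, and $D2^u\ge(1-4/D_0)k$ of them are
  main.

  The decoder can parse the episodes without knowing the
  parameters. For large $n$, the sample contains at least
  $n/(3\log n)$ episodes. Each of them independently visits a given
  main state with probability at least $q^{-2D_0}/k$. By the Chernoff
  bound, all main states are visited at least $\nu$ times with
  probability at least $1-ke^{-\nu/4}=1-o(1)$. Thus all labels and
  emission probabilities are recovered with probability
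  $1-o(1)$. Finally,
  \begin{align}
    \log|\Omega|
    &=(q-1)D2^u(u+\log|\Theta|)
      \nonumber\\
    &\ge(q-1)\Bigl(1-\frac{4}{D_0}\Bigr)k
      \Bigl[\frac12\log(nk)-O(\log\log n)\Bigr],
  \end{align}
  and the claim follows since $\log(nk)\le 2\log n$.
\end{proof}

For the remaining orders, we have a bound that rests on symmetry
alone. It requires a spare symbol.

\begin{theorem}
  \label{theoSpare}
  If $q\ge 3$ and $k\le n$ then
  $\sum_{x\in\{0,1\}^n}\PP(x|k)\le 2^{1-k/2}$.
\end{theorem}
\begin{proof}
  Let $x\in\{0,1\}^n$ and let $y_1^n$ be the states of an optimal
  $k$-state machine reading $x$. Emitting $x_1^t$ deterministically
  from $t$ new states and continuing from $y_{t+1}$ does not lower the
  likelihood. The number of visited states becomes
  $t+|\{y_{t+1},\ldots,y_n\}|$. This number starts at most at $k$,
  ends at $n$, and grows by at most one with $t$. Hence, after
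  deleting unvisited states, we may fix for each $x$ an optimal
  machine that visits exactly $k$ states.

  Some symbol $a=a(x)\in\{0,1\}$ is emitted along $x$ by at least
  $k/2$ states. For a subset $S$ of these states, obtain $x^S$ from
  $x$ by changing to $2$ each $a$ emitted from $S$. Exchanging the
  roles of $a$ and $2$ at the states in $S$ shows that
  $\ML(x^S|k)\ge\ML(x|k)$. The pair $(x^S,a)$ determines $x$ and then
  $S$, so each string in $\XX^n$ arises at most twice. Therefore
  $2^{k/2}\sum_{x\in\{0,1\}^n}\ML(x|k)\le 2\cdot 2^{\CC(n|k)}$.
\end{proof}

\section{Overfitting}
\label{secOverfitting}

This section bounds the advantage of a fitted machine over a reference
distribution, given that no fixed machine has much of an advantage. We
first discretize the family of machines.

\begin{theorem}
  \label{theoNet}
  For $k\le s\le n$ and $n\ge 4$, there is a set $\mathcal{N}(n,s,k)$
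  of $k$-state machines, closed under changes of the initial state,
  such that
  \begin{align}
    \log|\mathcal{N}(n,s,k)|\le\frac{k}{2}\log(sk)+O(k\log\log n)
  \end{align}
  and $\ML(x|k)\le 4^k\max_{Q\in\mathcal{N}(n,s,k)}Q(x)$ for every
  binary string $x$ with at most $n$ symbols and at most $s$ ones.
\end{theorem}
\begin{proof}
  Only transitions on $0$ and $1$ and the states reachable by them
  matter. Number these $j\le k$ states in breadth-first order. Among
  the $2j$ transitions, $j-1$ discover a new state, and each of the
  others has at most $k$ possible targets. Thus at most
  $k4^kk^{k+1}$ tables suffice.

  Write the probability of emitting $1$ as $e^t/(1+e^t)$. We allow $t$
  to be $\pm\infty$ or a multiple of $\sqrt{k/s}$ in $[-\ln n,\ln n]$.
  This gives at most $2\sqrt{s/k}\ln n+3$ values per state. Allowing
  all initial states costs a further factor $k$, and the bound for the
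  cardinality follows.

  Suppose that a state of an optimal machine emits $a$ ones in $b$
  visits. If $a\in\{0,b\}$, an optimal $t$ is allowed. Otherwise the
  log-likelihood $at-b\ln(1+e^t)$ is maximal at a point of
  $[-\ln n,\ln n]$. Within distance $1$ of that point, its second
  derivative is at least $-be^t/(1+e^t)\ge -ea$. Hence rounding $t$
  toward zero loses at most $eak/(2s)$. The total loss is at most
  $ek/2<k\ln 4$.
\end{proof}

\begin{theorem}
  \label{theoBlind}
  Let $W_1,\ldots,W_T$ be IID binary strings and let $U$ be a positive
  function on their range. Let $0<\lambda\le 1$ and $\delta,t\ge 0$.
  Suppose that
  \begin{align}
    \label{Moment}
    \E\bigl[(Q(W_1)/U(W_1))^\lambda\bigr]\le 2^\delta
    \quad\text{for all } Q\in\mathcal{N}(n,s,k).
  \end{align}
  Then with probability at least $1-2^{-t}$, we have
  \begin{align}
    \log\frac{\ML(W_1\cdots W_N|k)}{U(W_1)\cdots U(W_N)}
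    \le\frac{1}{\lambda}
    \Bigl[\frac{k}{2}\log(sk)+O(k\log\log n)+\delta T+t\Bigr]
  \end{align}
  for all $N\le T$ such that $W_1\cdots W_N$ has at most $n$ symbols
  and at most $s$ ones. The implicit constant is absolute.
\end{theorem}
\begin{proof}
  Let $Q\in\mathcal{N}:=\mathcal{N}(n,s,k)$. Since (\ref{Moment})
  holds from each state of $Q$, the sequence
  $2^{-\delta N}[Q(W_1\cdots W_N)/\prod_{i\le N}U(W_i)]^\lambda$ is a
  nonnegative supermartingale starting at $1$. By the maximal
  inequality, it ever exceeds $2^t|\mathcal{N}|$ with probability at
  most $2^{-t}/|\mathcal{N}|$. It remains to take the union over $Q$
  and to apply Theorem~\ref{theoNet}.
\end{proof}

The next bound will supply condition (\ref{Moment}) for a bit masked
by an inner product. To obtain sharp exponents, we need an error
linear in $k2^{-r}$. The usual discrepancy bound of order
$\sqrt{k2^{-r}}$ would not do.

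\begin{theorem}
  \label{theoInner}
  Let $u,v$ be independent and uniform on $\{0,1\}^r$, let $z$ be a
  fixed bit, and let $c:=z+u\cdot v \bmod 2$. Every $k$-state machine
  satisfies
  \begin{align}
    \label{Inner}
    \E\bigl[(2^{2r+1}Q(uvc))^{2/3}\bigr]\le(1+7k2^{-r})^{1/3}.
  \end{align}
\end{theorem}
\begin{proof}
  Norms and scalar products of functions refer to uniform probability
  measures. Treating $u,v,c$ as free variables, put
  \begin{align}
    f(u):=(2^rQ(u))^{2/3},
    \qquad
    g_y(v,c):=(2^{r+1}Q(vc|y))^{2/3},
  \end{align}
  so that $\|f\|_{3/2}\le 1$ and $\|g_y\|_{3/2}\le 1$. The functions
  $\chi_u(v,c):=(-1)^{z+c+u\cdot v}$ are orthonormal. Let $I_y$ be the
  set of strings $u$ that lead to state $y$, and let
  $m_y:=\sum_{u\in I_y}f(u)$. We ignore states with $m_y=0$. The left
  side of (\ref{Inner}) equals
  \begin{align}
    \label{InnerSum}
    2^{-r}\sum_y m_y\langle 1+\psi_y,g_y\rangle,
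    \qquad
    \psi_y:=\frac{1}{m_y}\sum_{u\in I_y}f(u)\chi_u.
  \end{align}
  Let $u_y$ maximize $f$ on $I_y$. Then
  $\|\psi_y\|_2^2\le f(u_y)/m_y$. Moreover, $|\psi_y|\le 1$, and the
  odd moments of $\psi_y$ vanish because flipping $c$ changes its
  sign. By the H\"older inequality,
  \begin{align}
    \langle 1+\psi_y,g_y\rangle\le\|1+\psi_y\|_3
    =(1+3\|\psi_y\|_2^2)^{1/3}\le 1+f(u_y)/m_y.
  \end{align}
  Let $S$ be the set of all $u_y$, so that $|S|\le k$. Then
  (\ref{InnerSum}) is at most
  $\langle f,1+\mathbf{1}_S\rangle\le\|1+\mathbf{1}_S\|_3
  \le(1+7k2^{-r})^{1/3}$.
\end{proof}

\section{Mutual information}
\label{secMI}

We now derive the positive result. The idea is that a small machine
which is nearly adequate for a long sample describes its shorter
fragments very well.

\begin{theorem}
  \label{theoTradeoff}
  For a stationary ergodic process over $\XX$ and $2\le m\le n$,
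  \begin{align}
    \label{TwoScales}
    \E J(X_1^m;X_{m+1}^{2m})
    \le\frac{4m}{n}\Delta(n)+O(\E\MM(X_1^n)\log n).
  \end{align}
  Consequently,
  \begin{align}
    \label{Tradeoff}
    \underline{\beta}_J\,(1-\overline{\beta}_\MM)
    \le\underline{\beta}_\MM\,(1-\underline{\beta}_J).
  \end{align}
\end{theorem}
\begin{proof}
  Put $\Delta_K(m):=\E K(X_1^m)-mh$. The expected prefix-free
  complexity is at least the entropy. Hence $\Delta_K(m)\ge 0$ and
  \begin{align}
    \label{JDelta}
    \E J(X_1^m;X_{m+1}^{2m})\le 2\Delta_K(m).
  \end{align}

  Let $k:=\MM(X_1^n)$. Cut $X_1^n$ into $t:=\lfloor n/m\rfloor$ pieces
  of length $m$ and a remainder. The normalized maximum likelihood is
  computable, so Shannon-Fano coding and (\ref{Crude}) yield
  $K(w)\le-\log\ML(w|k)+O(k\log n)$ for each of these $t+1$ strings
  $w$. By (\ref{Submult}) and the definition of the estimator,
  \begin{align}
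    -\sum_w\log\ML(w|k)\le-\log\ML(X_1^n|k)\le-\log\PP(X_1^n)-\log w_n.
  \end{align}
  We take expectations, subtract $nh$, and drop the nonnegative
  contribution of the remainder. This gives
  $t\Delta_K(m)\le\Delta(n)+O(t\,\E\MM(X_1^n)\log n)$. Since
  $t\ge n/(2m)$ and $\Delta(n)\ge 0$, we obtain (\ref{TwoScales}).

  Write $\alpha:=\underline{\beta}_\MM$ and
  $\gamma:=\overline{\beta}_\MM$. Inequality (\ref{Tradeoff}) is
  trivial for $\gamma=1$. Otherwise let $n$ run through a sequence on
  which $\E\MM(X_1^n)=n^{\alpha+o(1)}$, and put
  $m:=\lfloor n^{1-\gamma+\alpha}\rfloor$. Then $m\le n$ and
  $m\to\infty$. By (\ref{Source}), the right side of (\ref{TwoScales})
  is at most $n^{\alpha+o(1)}$. Thus
  $\underline{\beta}_J\le\alpha/(1-\gamma+\alpha)$, which is
  equivalent to (\ref{Tradeoff}).
\end{proof}

\section{Masked Oracle processes}
\label{secMasked}

Our next task is to show that Theorem~\ref{theoTradeoff} is the best
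possible. An Oracle process of \cite{Debowski20} repeatedly names a
random address and reveals the bit stored there. We will insert a mask
between the address and the bit. A Turing machine removes the mask at
no cost, whereas an automaton needs exponentially many states to do
so.

\begin{definition}
  Fix $\beta\in(0,1)$ and integers $0\le r_l\le l^2$ for $l\ge 1$. Put
  $\theta:=2^{1-1/\beta}$. Fix a Martin-L\"of random binary sequence
  $(z_i)$, indexed by nonempty binary strings in the
  length-lexicographic order. A \emph{record} is the binary string
  \begin{align}
    W=1^{l-1}0\,i\,u\,v\,c,\qquad c:=z_i+u\cdot v\bmod 2,
  \end{align}
  where the \emph{level} $l\ge 1$ has probability
  $(1-\theta)\theta^{l-1}$ and, given $l$, the \emph{address}
  $i\in\{0,1\}^l$ and the strings $u,v\in\{0,1\}^{r_l}$ are
  independent and uniform. The \emph{masked Oracle process} is the
  stationary concatenation of IID records.
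\end{definition}

Records form a prefix-free set, and a record of level $l$ has at most
$5l^2$ symbols. Let $Y_t$ be the part of the current record that
precedes position $t$. This is an irreducible Markov chain, positive
recurrent because the mean record length is finite. Hence the
stationary process exists, is ergodic, and is unifilar with countably
many states.

We will use the following notation for a sample $X_1^n$. Let $W_0$ be
the record covering position $1$, and let $W_1,W_2,\ldots$ be the
subsequent IID records, with law $p$. Let $N$ be the number of the
latter that end by position $n$. Then
\begin{align}
  \label{Records}
  P(X_1^n|Y_1)\le p(W_1)\cdots p(W_N).
\end{align}
The levels have exponential tails, also for the length-biased record
$W_0$. So there is $L=\lceil C\log n\rceil$, with a constant $C$, such
that the event
\begin{align}
  \mathcal{E}:=\{W_0,\ldots,W_n\text{ have levels at most }L\}
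\end{align}
has probability $1-O(n^{-2})$. On $\mathcal{E}$ we have
$N\ge n/(5L^2)-2$. Finally, the number $V$ of distinct addresses in
$W_1,\ldots,W_n$ satisfies
\begin{align}
  \label{Vocabulary}
  \E V\le\sum_{l\ge 1}\min\{2^l,n\theta^{l-1}\}=O(n^\beta).
\end{align}

Let us first check that the masks leave the mutual information intact.

\begin{theorem}
  \label{theoLaw}
  Every masked Oracle process obeys Hilberg's law (\ref{Hilberg}).
\end{theorem}
\begin{proof}
  On $\mathcal{E}$, it takes $O(L^2)$ bits to specify $N$, the numbers
  $r_1,\ldots,r_L$, the two incomplete records, and $\theta$ within
  $1/n$. We encode $W_1\cdots W_N$ by the Shannon-Fano code for the
  law in which the bits $z_i$ are fair coin flips. This takes at most
  $-\sum_{t\le N}\log p(W_t)+V+O(1)$ bits. Given $Y_1$, the sample is
  independent of the past, so $H(X_1^n|Y_1)\le nh$. By (\ref{Records})
  and (\ref{Vocabulary}), we get $\E K(X_1^n)\le nh+O(n^\beta)$. Thus
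  the expected mutual information is $O(n^\beta)$ by (\ref{JDelta}).

  For the converse, let $m:=\lfloor\beta\log(n/\log^4n)\rfloor$ and
  let $\zeta$ be the prefix of the oracle with addresses of length at
  most $m$. Then $K(\zeta)\ge 2^m-O(1)$. Each of these addresses has
  probability $\Omega(\log^4n/n)$. So with probability $1-o(1)$, all
  of them occur among the first $\lfloor n/(5L^2)\rfloor-2$ records,
  whence $K(\zeta|X_1^n)=O(L^2)$. By stationarity, the same holds for
  $X_{n+1}^{2n}$. The symmetry of algorithmic information
  \cite{LiVitanyi08} yields
  \begin{align}
    J(X_1^n;X_{n+1}^{2n})\ge
    K(\zeta)-K(\zeta|X_1^n)-K(\zeta|X_{n+1}^{2n})-O(\log n).
  \end{align}
  Since $J\ge-O(1)$ always, its expectation is
  $\Omega(n^\beta/\log^4n)$.
\end{proof}

We will now let the mask length jump at widely separated levels. After
each jump, the estimator cannot keep up until the sample is long
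enough to pay for an automaton that removes the new mask.

\begin{theorem}
  \label{theoSharp}
  Let $q\ge 3$, $\beta\in(0,1)$, and $\gamma\in[\beta,1]$. There is a
  masked Oracle process, regarded as a process over $\XX$, for which
  \begin{align}
    \underline{\beta}_J=\overline{\beta}_J=\beta,
    \qquad
    \overline{\beta}_\MM=\gamma,
    \qquad
    \underline{\beta}_\MM=\alpha:=\beta\,\frac{1-\gamma}{1-\beta}.
  \end{align}
\end{theorem}
\begin{proof}
  Put $\kappa:=\gamma/\alpha\in[1,\infty]$ and, for $j\ge 1$,
  \begin{align}
    a_j:=2^{3^j},
    \qquad
    R_j:=\min\{\lceil\kappa a_j\rceil,a_j^2\},
    \qquad
    n_j:=\lfloor 2^{R_j}\theta^{-a_j}\rfloor.
  \end{align}
  The levels $a_j<l\le a_{j+1}$ form stage $j$, and for them we set
  $r_l:=R_j$. For $l\le a_1$ we set $r_l:=0$. We have
  $\log n_j=R_j+(1/\beta-1)a_j+o(1)$ and $\kappa+1/\beta-1=1/\alpha$.
  Therefore, also when $\kappa=\infty$,
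  \begin{align}
    \label{Scales}
    2^{a_j}=n_j^{\alpha+o(1)},
    \qquad
    2^{R_j}=n_j^{\gamma+o(1)},
    \qquad
    \log n_j\le a_j^2/\beta.
  \end{align}

  We will prove that for $n_{j-1}<n\le n_j$ and large $j$,
  \begin{align}
    \label{Goal}
    \E\MM(X_1^n)\le
    O(\log^5n)\bigl[\min\{n^\beta,2^{a_j}\}+2^{R_{j-1}}\bigr].
  \end{align}
  This suffices. Indeed, (\ref{Scales}) and $\beta\le\gamma$ then give
  $\overline{\beta}_\MM\le\gamma$. Taking $n=n_j$ and noting that
  $R_{j-1}\le a_j$ gives $\underline{\beta}_\MM\le\alpha$. By Theorems
  \ref{theoTradeoff} and \ref{theoLaw},
  \begin{align}
    \alpha\ge\underline{\beta}_\MM
    \ge\beta\,\frac{1-\overline{\beta}_\MM}{1-\beta}
    \ge\beta\,\frac{1-\gamma}{1-\beta}=\alpha,
  \end{align}
  so both bounds are equalities.

  To prove (\ref{Goal}), we use the reference law $U$ that treats the
  last bit of a record of stage $j$ as a fair coin flip. That is,
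  $U(W):=p(W)/2$ for records of stage $j$ and $U(W):=p(W)$ for the
  others. Write $U_N:=U(W_1)\cdots U(W_N)$. We claim that with
  probability $1-O(n^{-2})$,
  \begin{align}
    \label{Blind}
    \PP(X_1^n|k)\le n^5U_N\quad\text{for all }k\le n.
  \end{align}

  Consider first $k\le n/\log^4n$ and a $k$-state machine $Q$. The
  ratio $Q(W)/U(W)$ is the product of a ratio for the header
  $1^{l-1}0\,i$ and a ratio for the body $uvc$. The former has mean at
  most $1$. Given the header, let $\Gamma$ be the conditional mean of
  the latter raised to the power $2/3$. Outside stage $j$, the Jensen
  inequality gives $\Gamma\le 1$. In stage $j$, which has probability
  at most $\theta^{a_j}$, Theorem~\ref{theoInner} gives
  $\Gamma^3\le 1+7k2^{-R_j}$. By the H\"older inequality and
  $n\le n_j$,
  \begin{align}
    \E\bigl[(Q(W)/U(W))^{2/3}\bigr]
    \le(\E\Gamma^3)^{1/3}\le(1+7k/n)^{1/3}\le 2^{4k/n}.
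  \end{align}
  Apply Theorem~\ref{theoBlind} with $\lambda=2/3$, $T=s=n$, and
  $t=3\log n$. In view of (\ref{Submult}), with probability at least
  $1-n^{-3}$ we obtain
  \begin{align}
    \log\frac{\ML(X_1^n|k)}{U_N}
    \le\frac34k\log(nk)+O(k\log\log n)+5\log n.
  \end{align}
  Since $q\ge 3$, Theorem~\ref{theoCost} with $\eta=1/8$ bounds the
  right side by $\CC(n|k)+5\log n$. A union bound yields (\ref{Blind})
  for all these $k$.

  Consider next $n/\log^4n<k\le n$. By Theorem~\ref{theoSpare} and the
  Markov inequality, we have $\PP(X_1^n|k)\le 2^{-k/4}P(X_1^n|Y_1)$
  with probability at least $1-2^{1-k/4}$. By (\ref{Records}),
  $P(X_1^n|Y_1)\le 2^GU_N$, where $G$ counts the records of stage $j$
  among $W_1,\ldots,W_n$. The variable $G$ is binomial, and by
  (\ref{Scales}) its mean is at most
  $n\theta^{\sqrt{\beta\log n}}=o(n/\log^4n)$. The Chernoff bound
  gives $G\le n/(4\log^4n)$ with probability $1-O(n^{-2})$. This
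  completes the proof of (\ref{Blind}). In particular,
  $\PP(X_1^n)\le n^5U_N$ with probability $1-O(n^{-2})$.

  It remains to exhibit, on $\mathcal{E}$, a small machine with
  likelihood at least $n^5U_N$. The machine may depend on the
  sample. It emits the level using $L$ states. If $a_j<l\le L$, then
  $l$ belongs to stage $j$, because $L=O(a_j^2)$ is below $a_{j+1}$
  for large $j$. In this case the machine emits the rest of the record
  as fair bits, for which a counter suffices. If $l\le a_j$, it emits
  the address as fair bits while following the prefix tree of those
  addresses of length $l$ that occur in $W_1,\ldots,W_n$. Then it
  retains only $l$ and $z_i$. It emits and stores $u$, emits $v$ while
  updating the parity, and emits $c$ deterministically. Here
  $|u|\le R_{j-1}$, so the total number of states is
  \begin{align}
    O(L^3)\bigl[\min\{V,2^{a_j}\}+2^{R_{j-1}}\bigr].
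  \end{align}
  This machine gives probability $U(W_t)$ to each complete record and
  probability $2^{-O(L^2)}$ to the final incomplete one.

  We prepend $O(L^5)$ states that emit the sample deterministically up
  to the end of $W_{L^3}$, which is possible since $N\ge L^3$. As
  $U(W_t)\le 1/2$, the likelihood becomes at least
  $2^{L^3-O(L^2)}U_N\ge n^5U_N$. Hence the size of this machine bounds
  $\MM(X_1^n)$ with probability $1-O(n^{-2})$. Together with
  $\MM(X_1^n)\le n$ and (\ref{Vocabulary}), this proves (\ref{Goal}).
\end{proof}

For $\gamma=1$, the blind spots are long. By (\ref{Goal}), the
expected estimator is $n^{o(1)}$ whenever
$a_j^{3/2}\le\log n\le a_j^2$. These ranges contain intervals
$[n,n^C]$ with arbitrarily large $C$, although Hilberg's law holds
throughout. The proof used the spare symbol in both ranges of $k$. We
do not know whether Theorem~\ref{theoSharp} extends to $q=2$.

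\section{Intractability}
\label{secHard}

In the previous section, we knew how many states it takes to remove a
mask. Now we will make this number depend on whether a formula is
satisfiable. The starting point is the following rank gap, for which
we include a short version of the moment matrix argument.

\begin{theorem}[\cite{GuruswamiRenTang26}]
  \label{theoRank}
  Fix an integer $\rho\ge 1$. From a 3-CNF formula, one can compute in
  polynomial time a basis of a linear space of square matrices over
  $\mathbb{F}_2$ with the following properties. If the formula is
  satisfiable, the space contains a nonzero matrix $\xi\xi^\top$.
  Otherwise all its nonzero matrices have rank greater than $\rho$.
\end{theorem}
\begin{proof}
  Regard functions from assignments to $\mathbb{F}_2$ as multilinear
  polynomials, and put $D:=4\rho$. The indicator that a clause is
  violated is a product $l_1l_2l_3$ of literals. Consider linear
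  functionals $\phi$ on functions of degree at most $2D$ such that
  $\phi(pl_1l_2l_3)=0$ for all clauses and all $p$ of degree at most
  $2D-3$. The space consists of the matrices $(\phi(pp'))$, where
  $p,p'$ are monomials of degree at most $D$. Evaluation at a
  satisfying assignment gives a nonzero matrix $\xi\xi^\top$.

  Let the formula be unsatisfiable and let $\phi\ne 0$. Take a
  monomial $p_0$ of the least degree $e$ with $\phi(p_0)=1$. Its
  divisors of degrees $\lfloor e/2\rfloor$ and $\lceil e/2\rceil$
  index a permutation submatrix of size
  $\binom{e}{\lfloor e/2\rfloor}\ge e$. So we may assume $e\le\rho$.

  Let $\phi(p)=1$ and $\deg p\le D-3$. The assignment that gives each
  variable $x$ the value $\phi(px)$ violates some clause. For this
  clause, $\phi(pl_1)=\phi(pl_2)=\phi(pl_3)=1$ and
  $\phi(pl_1l_2l_3)=0$. Hence one of the pairs $(f,g)=(l_1,l_2)$ and
  $(f,g)=(l_1l_2,l_3)$ satisfies $\phi(pf)=\phi(pg)=1$ and
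  $\phi(pfg)=0$. We may then replace $p$ with $pf(1+g)$ and
  $pg(1+f)$. These have disjoint supports within that of $p$, have
  degrees at most $\deg p+3$, and $\phi$ equals $1$ on both. Starting
  from $p_0$ and making $\rho$ replacements, we get $\rho+1$ functions
  of degree at most $D$ on which the form $\phi(pp')$ is the identity
  matrix.
\end{proof}

Our reduction encodes the matrix space in a string that resembles a
memoryless sequence with rare ones. The rarity of ones reduces
overfitting, and so it takes over the role of the spare symbol.

\begin{theorem}
  \label{theoHard}
  Fix $q\ge 2$ and $\epsilon\in(0,1)$. A randomized polynomial-time
  algorithm maps a 3-CNF formula to a binary string $X$ of some length
  $n$ such that, with probability at least $2/3$,
  \begin{align}
    \MM(X)&>n^{1-\epsilon} &&\text{if the formula is satisfiable,}
    \\
    \MM(X)&=1 &&\text{if the formula is unsatisfiable.}
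  \end{align}
  Hence no randomized polynomial-time algorithm distinguishes these
  two cases on all strings unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
\begin{proof}
  Fix an integer $d>13/\epsilon$, and put $\sigma:=8d+1$ and
  $\rho:=d\sigma(\sigma+3)$. Let $M_1,\ldots,M_m$ be the basis from
  Theorem~\ref{theoRank}, consisting of $\ell\times\ell$
  matrices. Choose $b=2^r$, polynomial in the size of the formula,
  such that $b\ge dr+2r\ell+\sigma m$. Put $n:=b^d$ and
  $T:=b^{d-3}$. All estimates below are uniform in the formula as
  $b\to\infty$, so it suffices to take $b$ above a constant.

  Draw a uniformly random table
  $F:\{0,1\}^{(d-6)r}\to\mathbb{F}_2^m$. A \emph{block} has $b$ bits,
  divided into $\sigma+3$ consecutive parts
  $Z,A,B,C_1,\ldots,C_\sigma$. Part $Z$ consists of an index $I$ of
  the table, followed by padding. Parts $A$ and $B$ consist of $r$
  vectors from $\mathbb{F}_2^\ell$ each, and $C_j\in\mathbb{F}_2^m$.
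  Given $F$, draw $T$ independent blocks, uniformly subject to
  \begin{align}
    \label{Shares}
    C_1+\cdots+C_\sigma
    =F(I)+\Bigl(\sum_{i=1}^rA_i^\top M_tB_i\Bigr)_{t=1}^m.
  \end{align}
  Let $P_0$ be the memoryless binary law in which $1$ has probability
  $1/b$. Replace each bit independently with a \emph{cell} of $b^2$
  symbols, drawn from $P_0$ conditioned on its parity being that
  bit. Rejection sampling does this in polynomial time with failure
  probability $o(1)$. Denote the encoded blocks by $W_1,\ldots,W_T$,
  and output $X:=W_1\cdots W_T$. Its length is $Tb^3=n$.

  Let $U$ be the law obtained by encoding independent fair bits in the
  same way. Under $P_0$, the parity of a cell has bias
  $(1-2/b)^{b^2}\le e^{-2b}$. Hence for large $b$,
  \begin{align}
    \label{Reference}
    U(X)\le 2P_0(X)\le 2\ML(X|1),
    \qquad
    U(W_1)\ge(2b)^{-b^3}\ge n^{-b^3}.
  \end{align}

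  \emph{Suppose that the formula is unsatisfiable.} Condition on $F$
  and put $\lambda:=1-1/\sigma$. Let $f_Z,f_A,f_B,f_1,\ldots,f_\sigma$
  be nonnegative functions of the respective parts of a block, with
  $L^{1/\lambda}$ norms at most $1$ under the uniform probability
  measure. We claim that the mean of their product under
  (\ref{Shares}) differs from its mean under the uniform measure by at
  most $2^{-r\rho/\sigma}$.

  To see this, expand the density of constraint (\ref{Shares}) into
  characters indexed by $\omega\in\mathbb{F}_2^m$. The term $\omega=0$
  is the uniform mean. By the Hausdorff-Young inequality, the Fourier
  coefficients of each of our functions satisfy
  $\sum|\hat f|^\sigma\le 1$. In a term with $\omega\ne 0$, the factor
  of $Z$ has modulus at most $1$. The factor of $(A,B)$ involves a
  bilinear form whose matrix $M$ consists of $r$ diagonal copies of
  $\sum_t\omega_tM_t$, and so has rank at least $r\rho$. For a uniform
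  $A$, the H\"older inequality bounds this factor by
  \begin{align}
    \bigl|\E f_A(A)\hat f_B(M^\top A)\bigr|
    \le\bigl(\E|\hat f_B(M^\top A)|^\sigma\bigr)^{1/\sigma}
    \le 2^{-r\rho/\sigma}.
  \end{align}
  The remaining factors satisfy
  $\sum_\omega\prod_{j=1}^\sigma|\hat f_j(\omega)|\le 1$, again by the
  H\"older inequality. This proves the claim.

  Let $Q$ be a $k$-state machine with $k\le n$. Split
  $(Q(W_1)/U(W_1))^\lambda$ according to the states at the $\sigma+2$
  boundaries between the parts. We get a sum of at most $k^{\sigma+2}$
  products. Each factor has the form $(Q(w|y)/U(w))^\lambda$ times an
  indicator, where $w$ is an encoded part. Averaging the factors over
  the cells, given the bits, yields functions to which the claim
  applies by the Jensen inequality. The uniform means of the products
  add up to the mean of $(Q/U)^\lambda$ under $U$, which is at most
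  $1$. Thus
  \begin{align}
    \E\bigl[(Q(W_1)/U(W_1))^\lambda\bigr]
    \le 1+n^{\sigma+2}2^{-r\rho/\sigma}=1+1/n.
  \end{align}

  Put $s:=n/\sqrt{b}=n^{1-1/(2d)}$. The expected number of ones in $X$
  is at most $3n/b$, so with probability $1-o(1)$ there are at most
  $n\log n/b\le s$ of them. In that case $P_0(X)\ge 2^{-s}$. Apply
  Theorem~\ref{theoBlind} with $t=k\log\log n$. With probability
  $1-o(1)$, for all $k\le s$,
  \begin{align}
    \log\frac{\ML(X|k)}{U(X)}
    &\le\frac{k}{2}\log(nk)-\frac{k\log n}{4d}
      +\frac{k\log n}{\sigma-1}+O(k\log\log n)
      \nonumber\\
    &\le\CC(n|k)-1,
      \label{NoGain}
  \end{align}
  where we used Theorem~\ref{theoCost} with $\eta=1/(16d)$. By
  (\ref{Reference}), this gives $\PP(X|k)\le\ML(X|1)$. For $s<k\le n$,
  the same follows from (\ref{Crude}), since
  $\PP(X|k)\le 2^{-s}\le P_0(X)$. Hence $\PP(X)\le\ML(X|1)$ and
  $\MM(X)=1$.

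  \emph{Suppose that the formula is satisfiable.} Then
  $\sum_t\omega_tM_t=\xi\xi^\top$ for some $\omega\ne 0$, and each
  block satisfies
  \begin{align}
    \label{Check}
    \omega\cdot F(I)+\sum_{i=1}^r(\xi\cdot A_i)(\xi\cdot B_i)
    +\sum_{j=1}^\sigma\omega\cdot C_j=0.
  \end{align}
  A machine with $b^{d-6}+2b^2$ states generates uniform blocks
  subject to (\ref{Check}). It emits $I$ along a binary tree. After
  that, it stores only the position, the $r$ bits $\xi\cdot A_i$, and
  the running sum in (\ref{Check}). The last bit that enters this sum
  is emitted deterministically.

  To generate cells, we add to the state the position and the running
  parity within a cell. This is enough because the law of a cell is
  $P_0$ reweighted by a function of its parity. We obtain a machine
  with $k^*:=6b^{d-4}$ states and likelihood $2^TU(X)$. Since
  $\CC(n|k^*)-\log w_{k^*}=o(T)$ by (\ref{Crude}),
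  \begin{align}
    \label{Gain}
    \PP(X)\ge 2^{T/2}U(X).
  \end{align}

  Finally, we show that the random table denies this gain to machines
  with $k:=b^{d-13}$ states. Put $\lambda:=1/(b^3\log n)$. By
  (\ref{Reference}), $(Q(W_1)/U(W_1))^\lambda\le 2$. Hence for a fixed
  $Q$, the conditional mean
  \begin{align}
    \Psi_Q:=\E\bigl[(Q(W_1)/U(W_1))^\lambda\bigm|F\bigr]
  \end{align}
  is an average of $b^{d-6}$ independent variables in $[0,2]$, one for
  each entry of $F$. Without conditioning, $W_1$ has law $U$, so
  $\E\Psi_Q\le 1$. By the Hoeffding inequality,
  \begin{align}
    P(\Psi_Q>1+\lambda/10)
    \le\exp\Bigl(-\frac{b^{d-12}}{200\log^2n}\Bigr).
  \end{align}
  We have $\log|\mathcal{N}(n,n,k)|=O(b^{d-13}\log n)$. So with
  probability $1-o(1)$, the table $F$ is such that (\ref{Moment})
  holds with $s=n$ and $\delta=\lambda/6$. Theorem~\ref{theoBlind}
  with $t=k$ now gives, with probability $1-o(1)$,
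  \begin{align}
    \log\frac{\ML(X|k)}{U(X)}
    \le\frac{T}{6}+O(b^{d-10}\log^2n)\le\frac{T}{4}.
  \end{align}
  By (\ref{Gain}), $\ML(X|k)\le 2^{-T/4}\PP(X)<w_n\PP(X)$. Therefore
  $\MM(X)>k>n^{1-\epsilon}$.
\end{proof}

The proof applies unchanged if the penalty $-\log w_n$ in the
estimator is replaced with any number between $0$ and
$n^{1-\epsilon}$. Nor is the hardness caused only by the normalizing
sums. By (\ref{NoGain}) and (\ref{Crude}), the quantity
$\log[\ML(X|k^*)/U(X)]$ is at most $o(T)$ with high probability for
unsatisfiable formulas, whereas it is at least $T$ for satisfiable
ones. Since $U(X)$ is easy to compute, approximating the maximum
log-likelihood within an additive error $n^{1-\epsilon}$ is also
NP-hard under randomized reductions. These are worst-case statements,
and they do not exclude efficient consistent estimators of a different
form.

\begin{thebibliography}{99}

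\bibitem{Hilberg90}
W.~Hilberg, ``Der bekannte Grenzwert der redundanzfreien Information
in Texten --- eine Fehlinterpretation der Shannonschen Experimente?''
\emph{Frequenz}, vol.~44, pp. 243--248, 1990.

\bibitem{Debowski20}
{\L}.~D\k{e}bowski, ``Bounds for algorithmic mutual information and a
unifilar order estimator,'' 2020, arXiv:2011.12845.

\bibitem{Debowski21}
{\L}.~D\k{e}bowski, ``A refutation of finite-state language models
through Zipf's law for factual knowledge,'' \emph{Entropy}, vol.~23,
p. 1148, 2021.

\bibitem{MerhavGutmanZiv89}
N.~Merhav, M.~Gutman, and J.~Ziv, ``On the estimation of the order of
a Markov chain and universal data compression,'' \emph{IEEE Trans.\
  Inform.\ Theory}, vol.~35, pp. 1014--1019, 1989.

\bibitem{ZivMerhav92}
J.~Ziv and N.~Merhav, ``Estimating the number of states of a
finite-state source,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~38,
pp. 61--65, 1992.

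\bibitem{Debowski15}
{\L}.~D\k{e}bowski, ``Hilberg exponents: New measures of long memory
in the process,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~61,
pp. 5716--5726, 2015.

\bibitem{Talata13}
Z.~Talata, ``Divergence rates of Markov order estimators and their
application to statistical estimation of stationary ergodic
processes,'' \emph{Bernoulli}, vol.~19, pp. 846--885, 2013.

\bibitem{ChorGoldreich88}
B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak
randomness and probabilistic communication complexity,'' \emph{SIAM
  J.\ Comput.}, vol.~17, pp. 230--261, 1988.

\bibitem{BabaiNisanSzegedy92}
L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols,
pseudorandom generators for logspace, and time-space trade-offs,''
\emph{J.\ Comput.\ Syst.\ Sci.}, vol.~45, pp. 204--232, 1992.

\bibitem{PittWarmuth93}
L.~Pitt and M.~K. Warmuth, ``The minimum consistent DFA problem cannot
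be approximated within any polynomial,'' \emph{J.\ ACM}, vol.~40,
pp. 95--142, 1993.

\bibitem{Chalermsook14}
P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai, ``Pre-reduction
graph products: Hardnesses of properly learning DFAs and approximating
EDP on DAGs,'' 2014, arXiv:1408.0828.

\bibitem{PaulsonGriffin15}
E.~Paulson and C.~Griffin, ``Minimum probabilistic finite state
learning problem on finite data sets: Complexity, solution and
approximations,'' 2015, arXiv:1501.01300.

\bibitem{Dumitru26}
R.~C. Dumitru, R.~Yoshinaka, and A.~Shinohara, ``Learning
deterministic finite-state machines from the prefixes of a single
string is NP-complete,'' 2026, arXiv:2601.12621.

\bibitem{AbeWarmuth92}
N.~Abe and M.~K. Warmuth, ``On the computational complexity of
approximating distributions by probabilistic automata,'' \emph{Mach.\
  Learn.}, vol.~9, pp. 205--260, 1992.

\bibitem{Kearns94}
M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~E. Schapire, and
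L.~Sellie, ``On the learnability of discrete distributions,'' in
\emph{Proc.\ STOC}, 1994, pp. 273--282.

\bibitem{GuruswamiRenTang26}
V.~Guruswami, X.~Ren, and S.~Tang, ``Strong inapproximability for a
promise rank problem,'' 2026, arXiv:2605.11545.

\bibitem{Hirahara22}
S.~Hirahara, ``NP-hardness of learning programs and partial MCSP,'' in
\emph{Proc.\ FOCS}, 2022, pp. 968--979.

\bibitem{Rissanen86}
J.~Rissanen, ``Complexity of strings in the class of Markov sources,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~32, pp. 526--532, 1986.

\bibitem{MerhavFeder95}
N.~Merhav and M.~Feder, ``A strong version of the redundancy-capacity
theorem of universal coding,'' \emph{IEEE Trans.\ Inform.\ Theory},
vol.~41, pp. 714--722, 1995.

\bibitem{LiVitanyi08}
M.~Li and P.~M.~B. Vit\'anyi, \emph{An Introduction to Kolmogorov
  Complexity and Its Applications}, 3rd ed. Springer, 2008.

\end{thebibliography}

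\end{document}
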